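# Passes and Samples in Structured SVM Training: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branson, Beijbom and Belongie train structured SVMs with updates that use $K$ labels per example. They state a training error of order $\log(nm)/(\lambda nm)$ after $m$ passes over $n$ examples, regardless of $K$. We obtain bounds that improve with $K$, using only loss-augmented inference. For features of norm at most $R$ and randomly drawn examples, the expected error is $O\big(\frac{R^2}{\lambda}(\frac1{nmK}+\frac1{nm^2})\big)$. For any fixed cyclic order, with at most $N$ labels per example and budgets counted in expectation, it is $O\big(\frac{R^2}{\lambda}(\frac1{nmK}+\frac{\nu_+}{m^3})\big)$, where $\nu_+=1+\ln N/\ln(2+nK/m^2)$. No logarithms are hidden.

We also prove lower bounds for all randomized solvers in this query model, when the dimension is unrestricted and $N$ exceeds a fixed power of $nmK$. They match the first bound up to constants if $m\le n$, and the second if $nK\ge m^3$ and $\ln N\le m\ln(nmK)$. They also show that the originally stated bound fails for a worst-case cyclic order.

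## 1. Multi-Sample Solvers

This section describes the two solvers that attain the upper bounds of Theorem 2.1. One chooses its examples at random, and the other accepts any fixed order.

### 1.1. Notation and Review

The training examples are $Z_i=(X_i,Y_i)$, $i=1,\dots,n$. Each has at most $N$ candidate labels, including $Y_i$. We assume $\|\Psi\|\le R$ and put $G=2R$. Write $v_i(Y)=\Psi(X_i,Y)-\Psi(X_i,Y_i)$ and $\Delta_i(Y)=\Delta(Y,Y_i)\ge0$, with $\Delta_i(Y_i)=0$. The average training error, denoted $\frac1nF_n$ in [1], is

$$P(w)=\frac\lambda2\|w\|^2+\bar\ell(w),\qquad \bar\ell=\frac1n\sum_i\ell_i,\qquad \ell_i(w)=\max_Y\big(\langle w,v_i(Y)\rangle+\Delta_i(Y)\big).$$

Let $w^*$ be its minimizer and $P^*=P(w^*)$. Since $\bar\ell$ is $G$-Lipschitz, $\|w^*\|\le G/\lambda$ and $P(0)-P^*\le G^2/(2\lambda)$. Both solvers give weight $t$ to step $t$, so we define $A_t=t(t+1)/2$ and

$$\psi(U,A)=\min_w\Big(\langle U,w\rangle+\frac{\lambda A}{2}\|w\|^2\Big)=-\frac{\|U\|^2}{2\lambda A},\qquad \psi(0,0)=0.$$

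A *query* to example $i$ specifies a vector $w$, a noise level $\tau\ge0$ and a count $j$. It returns $(v_i(Y),\Delta_i(Y))$ for the $j$ labels with the largest values of

$$\langle w,v_i(Y)\rangle+\Delta_i(Y)+\tau\gamma_Y.$$

The $\gamma_Y$ are fresh independent standard Gumbel variables, which also break ties. This covers ordinary loss-augmented inference ($\tau=0$, $j=1$), $j$-best lists ($\tau=0$), and sampling from the Gibbs distribution at temperature $\tau$ ($\tau>0$, $j=1$).

A *visit* is a possibly empty sequence of adaptive queries to one example. An **$(m,K)$-solver** is a randomized algorithm that sees the data only through queries. On every training set it makes at most $nm$ visits and requests at most $nmK$ labels, both in expectation. It is **cyclic** if visit $t$ goes to example $t \bmod n$.

### 1.2. A Multi-Sample Solver for Random Order

Let $\mathcal C_i$ be the convex hull of the pairs $(v_i(Y),\Delta_i(Y))$. These are the values allowed by the dual variables of example $i$. Given its current dual vector $u_i$, weights $w$ and $\eta>0$, consider

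$$\max_{(u,\delta)\in\mathcal C_i}\ \langle w,u\rangle+\delta-\frac\eta2\|u-u_i\|^2. \tag{1}$$

A Frank–Wolfe step for (1) costs one inference call, at the weights $w-\eta(u-u_i)$. The routine $\mathrm{Update}(i,w,\eta)$ returns a pair $(\hat u,\hat\delta)\in\mathcal C_i$ using at most $K$ calls:

- If $K\le2$, it returns the result of inference at $w$.
- If $K\ge3$, it runs $K-1$ Frank–Wolfe steps from $(0,0)$ and returns the iterate with the smallest Frank–Wolfe gap.

**Algorithm 1** RandomOrderSolver

1. Set $T\leftarrow nm$, $U_0\leftarrow0$, and $u_i\leftarrow0$ for all $i$.
2. For $t=1,\dots,T$:
   - Set $\bar u\leftarrow\frac1n\sum_iu_i$ and $w_t\leftarrow-(U_{t-1}+t\bar u)/(\lambda A_t)$.
   - Draw $i_t$ uniformly and compute $(\hat u,\hat\delta)\leftarrow\mathrm{Update}(i_t,w_t,4/(\lambda t))$.
   - Set $g_t\leftarrow\bar u+\hat u-u_{i_t}$, $U_t\leftarrow U_{t-1}+tg_t$, and $u_{i_t}\leftarrow\hat u$.
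3. Return $\bar w=\sum_t tw_t/A_T$.

### 1.3. A Multi-Sample Solver for Cyclic Order

In a fixed order, we collect labels during a pass and then use them in random order, with importance weights. These weights are reliable only near the point where the labels were collected.

A *sampler of radius $r$ and width $\omega$* has three parts. The first is a convex function $\Phi(\theta,A)$, defined for $A>0$. The second is a subgradient $(\mu,\delta)$ of $\Phi$ at each point. The third is a procedure that draws a random function $\hat g(\cdot)$ at a given center $(x,A)$. We require:

- **(S1)** $A\bar\ell(\theta/A)\le\Phi(\theta,A)\le A\bar\ell(\theta/A)+\omega Gr$.
- **(S2)** Each subgradient $(\mu,\delta)$ satisfies $\langle\mu,w\rangle+\delta\le\bar\ell(w)$ for all $w$.
- **(S3)** If $\|h\|\le r$, then $\mathbb E\hat g(h)=\mu(x+h,A)$ and $\mathbb E\|\hat g(h)\|^2\le2G^2$.

Lemma 2.4 verifies these properties for the following two procedures.

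**Perturbed sampler.** Fix an integer $q\ge1$ and let $\sigma=r/\sqrt{\ln(1+q)}$. For $j=1,\dots,q$, independently draw a uniform example $i_j$ and a standard Gaussian vector $\xi_j$. Let $Y^j$ be the result of inference on example $i_j$ at the weights $(x+\sigma\xi_j)/A$. Set

$$\hat g(h)=\frac1q\sum_{j=1}^q v_{i_j}(Y^j)\exp\Big(\frac{\langle\xi_j,h\rangle}{\sigma}-\frac{\|h\|^2}{2\sigma^2}\Big).$$

**Gibbs sampler.** Let $\beta=1/(16Gr)$. Draw a uniform example $i$ and an integer $J$ with $\Pr(J\ge j)=2^{1-j}$ for $j\ge1$. Draw labels $Y^1,\dots,Y^J$ independently with probabilities proportional to $\exp\big(\beta(\langle x,v_i(Y)\rangle+A\Delta_i(Y))\big)$. Set

$$\hat g(h)=\sum_{j=1}^J2^{j-1}\pi_j\prod_{l<j}(1-\pi_l)\,v_i(Y^j),\qquad \pi_j=\exp\Big(\beta\langle h,v_i(Y^j)\rangle-\frac1{16}\Big).$$

All queries for a batch of draws at one center can be fixed in advance, so one pass in any order answers them.

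**Algorithm 2** CyclicSolver

*Input:* integers $k,S\ge1$ and a sampler of width $\omega$ and radius $r=\frac{36GS}{\lambda}\big(\sqrt S+\frac{\omega S}{k}\big)$.

1. Set $T\leftarrow kS$, $t\leftarrow1$, $U_1\leftarrow0$, $\theta_1\leftarrow0$.
2. While $t<T$:
   - Set $s\leftarrow t$, $s'\leftarrow\min(s+S,2s,T)$, $W\leftarrow A_{s'}-A_s$, and $z\leftarrow-U_s/(\lambda A_s)$.
   - In one pass, draw independent functions $\hat g_{s+1},\dots,\hat g_{s'}$ at the center $(\theta_s+Wz,A_{s'})$.
   - While $t<s'$:
     - Set $w\leftarrow-\dfrac{2U_t-U_s}{\lambda(2A_t-A_s)}$.
     - If $W\|w-z\|>r$, discard the unused functions and leave the inner loop. The pass is then *interrupted*.
     - Otherwise set $t\leftarrow t+1$, $w_t\leftarrow w$, $g_t\leftarrow\hat g_t(W(w_t-z))$, $U_t\leftarrow U_{t-1}+tg_t$, and $\theta_t\leftarrow\theta_{t-1}+tw_t$.
3. Return $\bar w=\theta_T/A_T$.

Every pass makes at least one step, because its first $w$ equals $z$. The formula for $w$ counts the samples of the current pass twice. They return to their normal weight when the pass ends, and this raises the dual value in proportion to $\|w-z\|^2$. That gain pays for the interruptions.

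## 2. Bounds For Structured Learning

Theorem 2.1 of [1] states the bound $(\sqrt\lambda+2R)^2(\log(nm)+1)/(2\lambda nm)$ on the empirical error. It gives the same expression with $m=1$ for the generalization error. The following theorem replaces these two statements. All implied constants are absolute.

**Theorem 2.1** *Let $n,N\ge2$ and $m,K\ge1$ be integers, and let $\|\Psi\|\le R$. Define*

$$\nu_+=1+\frac{\ln N}{\ln(2+nK/m^2)},\qquad \nu_-=\frac{\ln N}{\ln(nmK)}.$$

1. ***Empirical error, random order:*** *Algorithm 1 makes $nm$ visits, with at most $K$ inference calls in each, and*
$$\mathbb EP(\bar w)-P^*\le\frac{R^2}{\lambda}\Big(\frac{224}{nmK}+\frac{48}{nm^2}\Big).$$

2. ***Empirical error, cyclic order:*** *There is a cyclic $(m,K)$-solver, using only ordinary loss-augmented inference, such that for every ordering of the examples*
$$\mathbb EP(\bar w)-P^*=O\Big(\frac{R^2}{\lambda}\Big(\frac1{nmK}+\frac{\nu_+}{m^3}\Big)\Big).$$
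*With $\ln^2N$ in place of $\nu_+$, this also holds for a cyclic $(m,K)$-solver that draws all labels of a visit from one Gibbs distribution.*

3. ***Generalization error:*** *Let the examples be i.i.d., let $\Delta$ be bounded, and let $\ln N\le n^2$. Write $\hat Y(X;w)=\arg\max_Y\langle w,\Psi(X,Y)\rangle$. Algorithm 2 can be run so that*
$$\mathbb E\,\Delta(\hat Y(X;\bar w),Y)\le\min_w\Big(\frac\lambda2\|w\|^2+\mathbb E_Z\ell(w;Z)\Big)+O\Big(\frac{R^2}{\lambda n}\Big).$$
*In expectation it makes $O(n)$ inference calls, in $O((n\ln N)^{1/3})$ parallel batches.*

4. ***Lower bounds:*** *There is an absolute constant $\kappa$ with the following property. If $N\ge(nmK)^\kappa$, then for every $(m,K)$-solver there is a training set, in sufficiently high dimension, on which*
$$\mathbb EP(\bar w)-P^*=\Omega\Big(\frac{R^2}{\lambda}\Big(\frac1{nmK}+\min\Big\{\frac1{nm^2},\frac{\nu_-}{m^3}\Big\}\Big)\Big).$$
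*If the solver is cyclic, there is such a training set on which*
$$\mathbb EP(\bar w)-P^*=\Omega\Big(\frac{R^2}{\lambda}\Big(\frac1{nmK}+\frac{\min\{\nu_-,m\}}{m^3}\Big)\Big).$$

One implication is a precise account of the benefit of multiple samples. Assume $N\ge(nmK)^\kappa$. For $m\le n$, the minimax error is

$$\Theta\Big(\frac{R^2}{\lambda nm\min(K,m)}\Big),$$

so the gain is linear in $K$ up to $K=m$ and then stops. Moreover,

$$\frac{\nu_+}{\nu_-}\le2+\frac{3\ln m}{\ln(2+nK/m^2)}.$$

Hence the better of parts 1 and 2 is optimal up to a constant when $nK\ge m^3$, and up to $O(1+\ln m)$ always. Part 2 is optimal among cyclic solvers in the same two senses, provided $\nu_-\le m$.

A second implication is that the empirical bound of [1] is false for a worst-case cyclic order. With $K=1$, the method of [1] is a cyclic $(m,1)$-solver. Fix $R=\lambda=1$ and $m$. Lemma 2.8 gives instances with $\Delta\le1$ and error $\Omega(1/m^3)$ for every $n$, whereas the stated bound tends to zero as $n$ grows. The proof in [1] applies Jensen's inequality to the terms $f(w^{t-1};Z_t)$, which are values of different functions.

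In random order, the two extremes of part 1 are known. One label per visit gives the rate $1/(nm)$ [2, 3]. Exact proximal steps or marginals over all labels give $1/(nm^2)$, up to logarithms and a factor $\ln N$ for marginals [4, 5]. The $K$-best variant in [5] has no general guarantee. Algorithm 1 combines randomized primal-dual extrapolation [6] with an inner Frank–Wolfe loop in the manner of [7].

In fixed order, the accelerated structured SVM solver of [8] attains $\ln N/m^2$ using marginals. Cube-root complexities come from ball acceleration [9], which has also been applied to softmax objectives [10, 11]. The closest work to part 2 is [12]. Our perturbed sampler is their reweighted Gaussian estimator, and their method gives $1/(nmK)+d/m^3$ in dimension $d$, up to polylogarithmic factors. Diakonikolas and Guzmán [13] observed that smoothing costs less for functions with few linear pieces, and suggested combining this with such methods.

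Algorithm 2 loses no logarithmic factors and needs neither a line search nor accurately solved subproblems. This is what allows it to meet the lower bound up to a constant. Its end-of-pass step resembles Lookahead [14], and its averaging follows anytime online-to-batch conversion [15]. The Gibbs sampler uses standard Russian-roulette debiasing. In part 3, the rate $1/n$ is known [3], and the contribution is the number of batches. The lower bounds build on the orthogonal instance of [16] and the chains of [17, 18]. We hide the chain links among exchangeable dummy labels, which yields the joint dependence on $n$, $K$ and $N$.

We do not improve the online regret statement of [1]. We also leave open the cyclic rate for $\nu_->m$ and the rate after a single random shuffle. In part 2, $K$ is an average, so an individual visit may use more labels.

**Proof** Part 1 is Lemma 2.3 with $G=2R$.

For part 2, return $0$ if $m<8$. Otherwise run Algorithm 2 with

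$$k=\lfloor m/8\rfloor,\qquad S=\min(nK,k^2),\qquad q=\lfloor nK/S\rfloor.$$

By Lemma 2.5, the expected number of passes is at most $2k+\lceil2\log_2k\rceil\le4k\le m/2$. A pass uses at most $Sq\le nK$ labels with the perturbed sampler, and at most $2S$ in expectation with the Gibbs sampler. Both budgets therefore hold. We have $1/(kS)\le1/(knK)+1/k^3$ and $1+q\ge\max(2,nK/m^2)\ge\sqrt{2+nK/m^2}$. Lemmas 2.4 and 2.5 now give both bounds.

For part 3, replace $\bar\ell$ by $\mathbb E_Z\ell(\cdot;Z)$. Use the perturbed sampler with $q=1$, $k=\lceil(n\ln N)^{1/3}\rceil\le n$ and $S=\lfloor n/k\rfloor$, so that $n/2\le T\le n$. Always build $\hat g_t$ from $Z_t$, with a fresh Gaussian vector whenever it is redrawn. Discarded functions do not affect the run, so $Z_t$ is independent of the state at step $t$, and Lemma 2.5 applies. It gives error $O(G^2/(\lambda n))$ with an expected $O(k)$ batches of at most $S$ calls each. Finally, evaluating the maximum in $\ell$ at $\hat Y(X;w)$ shows that $\Delta(\hat Y(X;w),Y)\le\ell(w;Z)$.

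For part 4, the instances of Lemmas 2.7 and 2.8 have at most $(nmK)^{\kappa p_0}$ labels per example, where $p_0\ge1$ is the integer in Lemma 2.8. Take $p_0=\lfloor\nu_-/\kappa\rfloor\ge\nu_-/(2\kappa)$. The larger of the two resulting lower bounds is at least half their sum. ∎

**Lemma 2.2** *If $u_i$ lies in the convex hull of the vectors $v_i(Y)$, then the output of $\mathrm{Update}(i,w,\eta)$ satisfies, for all $(u,\delta)\in\mathcal C_i$,*

$$\langle w,u-\hat u\rangle+\delta-\hat\delta\le\eta\langle\hat u-u_i,u-\hat u\rangle+7\eta G^2/K.$$

**Proof** The claim says that the Frank–Wolfe gap of (1) is at most $7\eta G^2/K$. The vectors $v_i(Y)$ have diameter at most $G$. If $K\le2$, the left side is nonpositive and the inner product on the right is at least $-G^2$, so the claim holds.

For $K\ge3$ we use Theorem 2 of [19]: among the first $J\ge2$ Frank–Wolfe iterates, one has gap at most $27C_f/(4(J+2))$, where $C_f$ is the curvature constant. Here $C_f\le\eta G^2$ and $J=K-1$. ∎

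**Lemma 2.3** *Algorithm 1 satisfies $A_T(\mathbb EP(\bar w)-P^*)\le\frac{G^2}{\lambda}(6n+28T/K)$, where $A_T\ge T^2/2$.*

**Proof** Let $(\hat u_{t,i},\hat\delta_{t,i})$ be the output that step $t$ would produce if $i_t=i$, with tie-breaking variables drawn before $i_t$. Let $\epsilon_{t,i}$ be $\hat u_{t,i}$ minus the current $u_i$, and put $\Sigma=\frac1n\sum_{t,i}\mathbb E\|\epsilon_{t,i}\|^2$.

Since $U_t+\lambda A_tw_t=t\epsilon_{t,i_t}$ and $t^2\le2A_t$, completing the square gives

$$\psi(U_t,A_t)\ge\psi(U_{t-1},A_{t-1})+t\Big(\langle g_t,w_t\rangle+\frac\lambda2\|w_t\|^2\Big)-\frac{\|\epsilon_{t,i_t}\|^2}{\lambda}.$$

Sum over $t$ and bound $\psi(U_T,A_T)$ by evaluating its objective at $w^*$. The conditional mean of $g_t$ is $\frac1n\sum_i\hat u_{t,i}$, and $\langle\hat u_{t,i},w^*\rangle+\hat\delta_{t,i}\le\ell_i(w^*)$. Therefore

$$\mathbb E\sum_tt\Big(\frac\lambda2\|w_t\|^2+\frac1n\sum_i\big(\langle\hat u_{t,i},w_t\rangle+\hat\delta_{t,i}\big)\Big)\le A_TP^*+\frac\Sigma\lambda. \tag{2}$$

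Let $(u_i^\circ,\delta_i^\circ)\in\mathcal C_i$ attain $\ell_i(\bar w)$. By convexity of the norm term, $A_TP(\bar w)$ is at most the sum in (2) with these pairs substituted. Lemma 2.2 with $\eta=4/(\lambda t)$ then gives

$$A_T(\mathbb EP(\bar w)-P^*)\le\frac\Sigma\lambda+\frac4\lambda\Big(H+\frac{7G^2T}{K}\Big),\qquad H=\frac1n\mathbb E\sum_{t,i}\langle\epsilon_{t,i},u_i^\circ-\hat u_{t,i}\rangle.$$

Set $M_i=\sum_t(\frac1n-\mathbf 1\{i_t=i\})\epsilon_{t,i}$. Its terms are martingale differences, so $\sum_i\mathbb E\|M_i\|^2\le\Sigma$. Each $\langle\epsilon_{t,i},\hat u_{t,i}\rangle$ is determined before $i_t$ is drawn, and hence

$$H=\mathbb E\sum_t\langle\epsilon_{t,i_t},u_{i_t}^\circ-\hat u_{t,i_t}\rangle+\mathbb E\sum_i\langle M_i,u_i^\circ\rangle.$$

The second term is at most $nG^2+\Sigma/4$. For the first, use

$$2\langle\epsilon,u^\circ-\hat u\rangle=\|u^\circ-(\hat u-\epsilon)\|^2-\|u^\circ-\hat u\|^2-\|\epsilon\|^2.$$

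This telescopes along the visits to each example and gives at most $nG^2/2-\Sigma/2$. Thus $H\le\frac32nG^2-\Sigma/4$, and $\Sigma$ cancels. ∎

**Lemma 2.4** *For every $r>0$, the perturbed sampler has width $\omega=\sqrt{2\ln N/\ln(1+q)}$, and the Gibbs sampler has width $\omega=16\ln N$.*

**Proof** For the perturbed sampler, take

$$\Phi(\theta,A)=\mathbb E_{i,\xi}\max_Y\big(\langle\theta+\sigma\xi,v_i(Y)\rangle+A\Delta_i(Y)\big),$$

and let $(\mu,\delta)$ be the expected pair $(v_i,\Delta_i)$ of the maximizer. Property (S1) follows from Jensen's inequality and $\mathbb E\max_Y\langle\xi,v_i(Y)\rangle\le G\sqrt{2\ln N}$.

The exponential in $\hat g(h)$ is the likelihood ratio of $\mathcal N(h/\sigma,I)$ to $\mathcal N(0,I)$, so the estimate is unbiased. This ratio has second moment $e^{\|h\|^2/\sigma^2}\le1+q$. Therefore

$$\mathbb E\|\hat g(h)\|^2\le\frac{(1+q)G^2+(q-1)G^2}{q}=2G^2.$$

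For the Gibbs sampler, take

$$\Phi(\theta,A)=\frac1\beta\mathbb E_i\ln\sum_Y\exp\big(\beta(\langle\theta,v_i(Y)\rangle+A\Delta_i(Y))\big),$$

and let $(\mu,\delta)$ be its gradient. Property (S1) holds with error $\ln N/\beta=\omega Gr$. If $\|h\|\le r$, then $\pi_j\in[7/8,1]$, so $\|\hat g(h)\|\le G\sum_{j\ge1}4^{1-j}=4G/3$. Conditional on $i$,

$$\mathbb E\hat g(h)=\sum_{j\ge1}(1-\mathbb E\pi)^{j-1}\mathbb E[\pi v_i]=\frac{\mathbb E[\pi v_i]}{\mathbb E\pi},$$

which is the Gibbs mean of $v_i$ at $(x+h,A)$.

In both cases $(\mu,\delta)$ averages points of $\mathcal C_i$ over a uniform $i$, which gives (S2). ∎

**Lemma 2.5** *Algorithm 2 makes at most $2k+\lceil\log_2S\rceil$ passes in expectation, and*

$$\mathbb EP(\bar w)-P^*\le\frac{144G^2}{\lambda}\Big(\frac1{kS}+\frac{\omega^2}{k^3}\Big).$$

**Proof** Let $I$ be the number of interrupted passes. For a step $t$ in a pass with parameters $s,s',W$, let $(\mu_t,\delta_t)$ be the subgradient at $(\theta_s+Ww_t,A_{s'})$.

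The center, the vector $w_t$ and all interruptions before step $t$ are determined by $g_2,\dots,g_{t-1}$. The function $\hat g_t$ has not been examined before that step. By (S3), given these earlier vectors, $g_t$ has mean $\mu_t$ and second moment at most $2G^2$.

*Primal progress.* Consider a pass whose last step is $f$. The point $(\theta_f,A_f)$ is a convex combination of $(\theta_s,A_s)$ and the points $(\theta_s+Ww_t,A_{s'})$, which have weights $t/W$ for $s<t\le f$. Convexity and the subgradient inequality give

$$\Phi(\theta_f,A_f)-\Phi(\theta_s,A_s)\le\sum_{t=s+1}^ft\big(\langle\mu_t,w_t\rangle+\delta_t\big).$$

By (S2), $\delta_t\le\bar\ell(w^*)-\langle\mu_t,w^*\rangle$. Sum over passes, and use (S1) and $A_T\|\bar w\|^2\le\sum_{t\ge2}t\|w_t\|^2$. This yields

$$A_TP(\bar w)\le\bar\ell(0)+\omega Gr+(A_T-1)\bar\ell(w^*)+\sum_{t=2}^Tt\Big(\langle\mu_t,w_t-w^*\rangle+\frac\lambda2\|w_t\|^2\Big). \tag{3}$$

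*Dual progress.* Within a pass, put $\tilde U_t=U_t-U_s/2$ and $\tilde A_t=A_t-A_s/2$. Then $w_t$ is the minimizer in $\psi(\tilde U_{t-1},\tilde A_{t-1})$, so

$$\psi(\tilde U_t,\tilde A_t)-\psi(\tilde U_{t-1},\tilde A_{t-1})=t\Big(\langle g_t,w_t\rangle+\frac\lambda2\|w_t\|^2\Big)-\frac{t^2\|g_t+\lambda w_t\|^2}{2\lambda\tilde A_t}. \tag{4}$$

Here $\tilde A_t\ge A_t/2\ge t^2/4$. At the start of the pass, $\psi(\tilde U_s,\tilde A_s)=\frac12\psi(U_s,A_s)$.

At the end of the pass, let $w=-\tilde U_f/(\lambda\tilde A_f)$. The quadratic that defines $\psi(U_f,A_f)$ is a sum of two quadratics. Their minimizers are $w$ and $z$, and their curvatures are $\lambda\tilde A_f$ and $\lambda A_s/2$. Hence

$$\psi(U_f,A_f)=\psi(\tilde U_f,\tilde A_f)+\frac12\psi(U_s,A_s)+\frac{\lambda\tilde A_fA_s}{4A_f}\|w-z\|^2. \tag{5}$$

The last term is at least $\lambda A_s\|w-z\|^2/8$. Since $W\le S(3s+1)/2$, we have $W^2\le\frac92S^2A_s$. In an interrupted pass $\|w-z\|>r/W$, so the last term is then at least $\lambda r^2/(36S^2)$.

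Sum (4) and (5) over all passes. Using $\psi(U_1,A_1)=0$ and $\psi(U_T,A_T)\le\langle U_T,w^*\rangle+\frac{\lambda A_T}2\|w^*\|^2$, we obtain

$$\sum_{t=2}^Tt\Big(\langle g_t,w_t-w^*\rangle+\frac\lambda2\|w_t\|^2\Big)\le\frac{\lambda A_T}2\|w^*\|^2+\frac2\lambda\sum_{t=2}^T\|g_t+\lambda w_t\|^2-\frac{\lambda r^2}{36S^2}I. \tag{6}$$

*Combining the two.* With $g_1=0$, the vector $-\lambda w_t$ is a convex combination of $g_1,\dots,g_{t-1}$ in which $g_j$ has weight at most $2j/A_{t-1}$. Thus $\mathbb E\|\lambda w_t\|^2\le4G^2$ and $\mathbb E\|g_t+\lambda w_t\|^2\le12G^2$. Also $\bar\ell(0)-\bar\ell(w^*)\le G^2/\lambda$. Taking expectations in (3) and (6) gives

$$A_T(\mathbb EP(\bar w)-P^*)+\frac{\lambda r^2}{36S^2}\mathbb EI\le\frac{24G^2kS}{\lambda}+\omega Gr. \tag{7}$$

Write $y=\sqrt S+\omega S/k$, so that $r=36GSy/\lambda$. The coefficient of $\mathbb EI$ equals $36G^2y^2/\lambda$. The right side is at most $36G^2ky^2/\lambda$, because $S+\omega Sy/k\le y^2$.

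Both terms on the left of (7) are nonnegative. It follows that $\mathbb EI\le k$ and

$$\mathbb EP(\bar w)-P^*\le\frac{72G^2y^2}{\lambda kS^2}\le\frac{144G^2}{\lambda}\Big(\frac1{kS}+\frac{\omega^2}{k^3}\Big).$$

Finally, at most $\lceil\log_2S\rceil$ uninterrupted passes double a value $s<S$. Every other uninterrupted pass advances by $S$ or ends the run, and there are at most $k$ of these. ∎

The lower bounds use instances of the following form. An *atom* is a vector $a$ with $\|a\|\le1$, together with an offset $o_a\ge0$. An example is a set of pairwise orthogonal atoms, and its labels are the subsets of size at most $p$. The true label is empty, and

$$\Psi(X_i,Y)=\frac R{\sqrt p}\sum_{a\in Y}a,\qquad \Delta_i(Y)=\frac R{\sqrt p}\sum_{a\in Y}o_a.$$

Thus $\|\Psi\|\le R$, and $\ell_i(w)$ is $R/\sqrt p$ times the sum of the $p$ largest values of $(\langle w,a\rangle+o_a)_+$. Examples with the same atoms form a *type*. All atoms are built from a uniformly random orthonormal frame. A lower bound on the average over instances implies the same bound for some fixed instance.

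We *truncate* the solver: it stops and returns $0$ just before exceeding $V=16nm$ visits or $Q=16nmK$ labels. By Markov's inequality, this changes a run with probability at most $1/8$. Runs on different instances are coupled by using the same internal randomness and the same Gumbel variable for each query number and label.

**Lemma 2.6** *The truncated solver has the following properties.*

1. *Deleting atoms does not change the run before the first answer that contains one of them.*
2. *Suppose a type has at least $M$ unit atoms with equal offsets, each orthogonal to every other atom of the instance and belonging to no other type. Then each appears in an answer with probability at most $Qp/M$.*
3. *Suppose that, after one atom is deleted, a frame vector $e$ is orthogonal to all remaining atoms. If the deleted atom appears in an answer with probability at most $1/8$, then the untruncated solver has $\Pr(\langle\bar w,e\rangle\le0)\ge1/4$ on the original instance. The same holds for $-e$.*

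**Proof** For (1), deleting labels outside the top $j$ does not change the top $j$.

For (2), permuting these atoms preserves all inner products and offsets, so it preserves the distribution of the instance. The solver sees only vectors and losses. The atoms are therefore equally likely to appear, and at most $Qp$ atoms appear in total.

For (3), the run on the reduced instance is unchanged when $e$ is replaced by $-e$, so there $\Pr(\langle\bar w,e\rangle\le0)\ge1/2$. Subtract $1/8$ for the deletion and $1/8$ for the truncation. ∎

**Lemma 2.7** *Every $(m,K)$-solver has error $\Omega(R^2/(\lambda nmK))$ on some instance with $8Q+1$ labels per example.*

**Proof** Take $p=1$ and a single type with $M=8Q$ orthonormal atoms, each of offset $c$. Fix one atom $a$. By Lemma 2.6, $\Pr(\langle\bar w,a\rangle\ge0)\ge1/4$, so $\mathbb EP(\bar w)\ge Rc/4$.

The vector $-c\sum_aa$ has zero hinge loss, so $P^*\le\lambda Mc^2/2$. Choosing $c=R/(4\lambda M)$ gives error at least $R^2/(32\lambda M)$. ∎

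**Lemma 2.8** *Let $p_0\ge1$ be an integer. Every cyclic $(m,K)$-solver has error $\Omega\big(\frac{R^2}{\lambda}\frac{\min(p_0,m)}{m^3}\big)$ on some instance. Every $(m,K)$-solver has error $\Omega\big(\frac{R^2}{\lambda}\min(\frac1{nm^2},\frac{p_0}{m^3})\big)$ on some instance. These instances have $\Delta\le R^2/\lambda$ and at most $(nmK)^{\kappa p_0}$ labels per example, for an absolute constant $\kappa$.*

**Proof** A *chain* of even length $L$ uses frame vectors $e_1,\dots,e_L$. With $e_0=0$, its *links* are the atoms

$$a_l=(e_{l-1}-e_l)/\sqrt2,\qquad l=1,\dots,L.$$

The first link has offset $c/\sqrt2$, and the others have offset zero.

We use $C$ chains on disjoint frame vectors. Each link belongs to one type, called its owner. A type owns at most $b$ links, where $p\le b\le L$, and their indices all have the same parity. Every type also has $M=16nL^2Qp$ *dummy* atoms, which are further frame vectors with offset zero. Let each type contain at least a fraction $\phi$ of the examples.

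*Reduction to finding the last link.* Put $\rho=\phi R\sqrt p/b$. The largest $p$ of $b$ nonnegative numbers carry at least a fraction $p/b$ of their sum. Summing along each chain therefore gives

$$\bar\ell(w)\ge\rho\sum_{\text{links}}(\langle w,a\rangle+o_a)_+\ge\frac\rho{\sqrt2}\sum_{\text{chains}}(c-\langle w,e_L\rangle)_+.$$

The vector with coordinate $c$ on every chain's frame vectors has zero hinge loss, so $P^*\le\lambda CLc^2/2$.

Suppose that, for each chain, the last link appears in an answer with probability at most $1/8$. Lemma 2.6(3) gives $\mathbb E(c-\langle\bar w,e_L\rangle)_+\ge c/4$. Choosing $c=\rho/(4\sqrt2\lambda L)$ then yields

$$\mathbb EP(\bar w)-P^*\ge\frac{C\rho^2}{64\lambda L}. \tag{8}$$

This choice also gives $\Delta\le\phi R^2/(8\lambda Lb)\le R^2/\lambda$.

*Links appear in order.* Fix one chain. Say that link $1$ is *released* at the start of the first visit to its owner. Link $l+1$ is released at the start of the first visit to its owner after the release of link $l$. Let $\mathcal B$ be the event that some answer contains an unreleased link.

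Suppose the first such answer comes from type $i$, when exactly $l$ links are released. Type $i$ does not own link $l+1$. Indeed, if link $l$ was released in this visit, parity excludes it. Otherwise link $l+1$ would have been released when this visit began.

Form an instance $\mathcal W_{l,i}$ by deleting this chain's links of index greater than $l$, except those of index at least $l+2$ owned by type $i$. By Lemma 2.6(1), the run on $\mathcal W_{l,i}$ also returns one of these exceptional links.

In $\mathcal W_{l,i}$, the exceptional links are unit atoms with offset zero, orthogonal to every other atom. Apply Lemma 2.6(2) to them and the dummies of type $i$, conditional on the ownership of all links. Some exceptional link appears with probability at most $LQp/M$. A union bound over $(l,i)$ gives

$$\Pr(\mathcal B)\le nL^2Qp/M=1/16.$$

To establish (8), it remains to show that, with probability at most $1/16$, all links are released and $\mathcal B$ does not occur.

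*Cyclic order.* Let the first $\lfloor n/2\rfloor$ examples form one type, which owns the odd links. The remaining examples form a second type, which owns the even links. Take

$$C=1,\qquad L=32m+2,\qquad b=L/2,\qquad \phi=1/3,\qquad p=\min(p_0,m).$$

A pass releases at most two links, and the truncated solver makes at most $16m$ passes. The last link is therefore never released, and (8) gives error at least $R^2p/(144\lambda L^3)$.

*Arbitrary order.* Let every example be its own type, so $\phi=1/n$. Put $n'=\lfloor n/2\rfloor\ge n/3$ and

$$L=6144m,\qquad b=\lceil L/n'\rceil,\qquad C=\lfloor n'b/L\rfloor\ge\frac{n'b}{2L},\qquad p=\min(p_0,b).$$

Give $n'$ examples $b$ slots each for odd links, and another $n'$ examples $b$ slots each for even links. Place the links of each parity uniformly at random in distinct slots. At most half of the slots of each parity are filled.

Let $t_l$ be the visit at which link $l$ of the fixed chain is released. Set $t_0=0$, and set $t_l=\infty$ if link $l$ is never released. Outside $\mathcal B$, the run up to the start of visit $t_{l+1}$ agrees with the run in which this chain's links beyond $l$ are deleted.

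Condition on that reduced run and on the slots of the undeleted links. Link $l+1$ is then uniform over at least $n'b/2$ slots, so any given example owns it with probability at most $2/n'\le6/n$. Consequently, for every $x>0$,

$$\Pr\big(\mathcal B^c,\ t_{l+1}<\infty,\ t_{l+1}-t_l\le x\big)\le6x/n.$$

If all links are released within $V$ visits, at least $L/2$ of the gaps $t_{l+1}-t_l$ are at most $x=2V/L$. By Markov's inequality, this happens outside $\mathcal B$ with probability at most

$$12x/n=384m/L=1/16.$$

Now (8) gives error at least $R^2p/(384\lambda nbL^2)$. If $p=b$, this is $\Omega(R^2/(\lambda nm^2))$. Otherwise $b\ge2$, so $nb\le6L$ and the error is $\Omega(R^2p_0/(\lambda m^3))$.

In both constructions, an example has at most $(M+b+1)^p$ labels, and $p\le b\le L=O(m)$. Since $nmK\ge2$, we have $M+b+1\le(nmK)^\kappa$ for an absolute constant $\kappa$. We take $\kappa$ large enough to cover the instance of Lemma 2.7 as well. ∎
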